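# Where to Clear the Synaptic Cleft: Sharp Limits on Signal Strength and Decay in a Linear Channel With Reversible Receptor Binding

Claude

*Autonomous unpublished manuscript*

**Abstract—** A synapse must remove released molecules from its cleft before it can transmit again. Removal shortens the channel impulse response (CIR), but it also weakens it. In this paper, we ask how this trade-off depends on *where* the molecules are removed. We use the linear model of Lotter, Ahmadzadeh, and Schober, with release at the presynaptic membrane and reversible binding to uniformly distributed receptors, and replace presynaptic re-uptake by a general clearance field. First, we prove that presynaptic re-uptake is the worst of all fields that vary only across the cleft. At equal decay rate, its CIR is the smallest at every instant. At equal area under the CIR, it has the lowest peak and, for every symbol duration, the most inter-symbol interference. Second, we consider all three-dimensional fields and average over the release site. For each attainable decay rate, exactly one field maximizes the area. It consists of at most three absorbing sheets and at most one layer of uniform degradation. We give it in closed form on a parameter range that includes every decay rate attainable by re-uptake, and obtain a sharp bound on the area that re-uptake gives away.

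## I. Introduction

Diffusive Molecular Communication (DMC) uses the Brownian motion of signaling molecules to connect cells or nanoscale devices. Molecules that stay in the channel after their symbol has ended cause inter-symbol interference (ISI), so the channel has to be cleared. Natural synapses do this in several places. Transporters act on the presynaptic membrane, glial cells act at the rim of the cleft, and enzymes act in its interior.

Each mechanism has been analyzed on its own. Uniform enzymatic degradation is studied in [1], [2], and presynaptic re-uptake in [3]. Lotter, Ahmadzadeh, and Schober [4] derived the channel impulse response (CIR) for re-uptake combined with reversible receptor binding. They observed that faster re-uptake shortens the CIR and lowers its peak. In [5], they added glial uptake, bounded the decay rate of the CIR, and suggested that some clearance mechanisms may be more selective than others.

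This raises a question that cannot be settled by varying the re-uptake coefficient: *is the presynaptic membrane a good place to clear the channel, and which place is best?*

The closest work in DMC is that of Cho *et al.* [6], [7], who compare a few placements of a fixed amount of enzyme by simulation. Outside DMC, point-like and uniform killing are compared in [8]. Asymptotics and simulations in [9] suggest that a small killing region does least harm halfway between source and target, and [10] optimizes trap densities for the mean capture time. The closest mathematical result known to us is [11]. It maximizes the determinant of a one-dimensional Dirichlet Schrödinger operator under a norm bound on the potential. In one dimension, our design problem instead amounts to minimizing a determinant under an eigenvalue constraint. We are not aware of an earlier result that orders entire CIRs over all clearance profiles, or that finds the largest signal compatible with a given decay rate.

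Our contributions concern the linear model of [4] with release at the presynaptic membrane.

1. Among clearance fields that vary only across the cleft, presynaptic re-uptake is the worst. This holds for the whole CIR at equal decay rate, and for peak and ISI at equal area under the CIR (Proposition 1).
2. Among all three-dimensional fields with at least a given decay rate, exactly one maximizes the area, averaged over the release site. We determine its structure for all parameters, and its closed form under an explicit condition (Proposition 2).

Section II sets up the model and Section III states the results. Section IV evaluates them for published parameter values, and Section V concludes. The proofs are in the Appendix.

## II. System Model

### A. Geometry and Assumptions

The cleft is the cuboid $\Omega=[0,a]\times\Sigma$, where $\Sigma$ is a rectangle in the $(y,z)$-plane. The presynaptic membrane lies at $x=0$ and the postsynaptic membrane at $x=a$. All integrals over $\Sigma$, including those within volume integrals, are normalized to be averages. We write $\langle f\rangle_0$ and $\langle f\rangle_a$ for the averages of $f$ over the two membranes. We assume the following.

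- **A1)** Molecules diffuse independently with coefficient $D>0$. They are reflected at the boundary unless they bind or are cleared.
- **A2)** The postsynaptic membrane binds molecules uniformly and without saturation, with association coefficient $\kappa_a>0$ and dissociation rate $\kappa_d>0$.
- **A3)** Clearance is an irreversible, time-invariant, first-order reaction of unbound molecules.
- **A4)** A unit amount is released at $t=0$, at a uniformly distributed point of the presynaptic membrane.

A1 and A2 are adopted from [4], and A3 generalizes the re-uptake considered there. A4 places the release where vesicles fuse. The average over the release site matters only if clearance varies in $y$ or $z$.

### B. Clearance and Postsynaptic Binding

A *clearance field* is a nonzero, finite, nonnegative Borel measure $\mu$ on $\Omega$ such that $\int f^2d\mu\le c\|f\|^2_{H^1}$ for some $c$ and all smooth $f$. This includes bounded degradation rates in the volume and bounded uptake coefficients on any part of the boundary. The form

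$$\mathcal E_\mu(f,g)=D\int_\Omega\nabla f\cdot\nabla g+\int_\Omega fg\,d\mu \tag{1}$$

is continuous on $H^1(\Omega)$, and it is coercive by the Poincaré inequality.

Let $C$ be the concentration of unbound molecules and $b$ the surface density of bound molecules. For all $f\in H^1(\Omega)$,

$$\frac{d}{dt}\Big(\int_\Omega Cf+\langle bf\rangle_a\Big)=-\mathcal E_\mu(C,f),\qquad \partial_tb=\kappa_aC|_{x=a}-\kappa_db. \tag{2}$$

Initially, $\int_\Omega Cf=\langle f\rangle_0$ and $b=0$.

We call $\mu$ *layered* if it is the product of a finite measure on $[0,a]$ and the uniform distribution on $\Sigma$, and we then identify $\mu$ with the first factor. An atom $\kappa\delta_\xi$ is a *sheet*: a permeable plane at $x=\xi$ that absorbs with coefficient $\kappa$. Presynaptic re-uptake is the field $\kappa_r\delta_0$, for which (2) is the model of [4]. Its quantities carry the subscript $r$.

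### C. Channel Impulse Response

The CIR is $h_\mu(t)=\langle b\rangle_a$. Its *area* is the mean total time that a released molecule spends bound. Integrating (2) over time, with $U=\int_0^\infty C\,dt$, gives

$$A_\mu=\int_0^\infty h_\mu\,dt=\frac{\kappa_a}{\kappa_d}\langle U\rangle_a,\qquad \mathcal E_\mu(U,f)=\langle f\rangle_0\quad\text{for all }f\in H^1(\Omega). \tag{3}$$

The system (2) is self-adjoint in the variables $C$ and $\kappa_db/\kappa_a$. Its *decay rate* is the bottom of its spectrum,

$$\lambda_\mu=\inf_{f\in H^1(\Omega),\,g\in L^2(\Sigma)}\frac{\mathcal E_\mu(f,f)+\kappa_a\langle(f-g)^2\rangle_a}{\int_\Omega f^2+(\kappa_a/\kappa_d)\langle g^2\rangle_a}. \tag{4}$$

For re-uptake, this is the exponent in the first-term tail approximation of [4]. Coercivity gives $\lambda_\mu>0$. Taking $g=1$ and a small positive constant $f$ gives $\lambda_\mu<\kappa_d$. For $0<\lambda<\kappa_d$, eliminating $g$ shows that $\lambda_\mu\ge\lambda$ if and only if

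$$\mathcal E_\mu(f,f)\ge\lambda\int_\Omega f^2+\frac{\kappa_a\lambda}{\kappa_d-\lambda}\langle f^2\rangle_a\quad\text{for all }f\in H^1(\Omega). \tag{5}$$

## III. Extremal Clearance Fields

With each rate $\lambda\ge0$ we associate a wave number and two phases,

$$\alpha=\sqrt{\lambda/D},\qquad \beta=\arg(\kappa_d-\lambda+j\kappa_a\alpha)\in[0,\pi),\qquad \Theta=\alpha a+\beta, \tag{6}$$

where $j^2=-1$. Both phases have a positive derivative in $\alpha$. Let $\lambda_\infty$ be the rate at which $\Theta=\pi/2$. For re-uptake, (15) and (20) below give

$$A_r=\frac{\kappa_a}{\kappa_d\kappa_r},\qquad \kappa_r=D\alpha\tan\Theta\ \text{ and }\ \Theta<\frac\pi2\quad\text{at }\lambda=\lambda_r. \tag{7}$$

Thus re-uptake attains every area, and it attains exactly the decay rates in $(0,\lambda_\infty)$.

### A. The Worst Layered Field

**Proposition 1.** *Assume A1–A4. Let $\kappa_r>0$, and let $\mu$ be a layered clearance field that is not a multiple of $\delta_0$.*

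*(a) If $\lambda_\mu=\lambda_r$, then*

$$h_r(t)<h_\mu(t)\quad\text{for all }t>0. \tag{8}$$

*(b) If $A_\mu=A_r$, then for every $T>0$,*

$$\int_T^\infty h_r\,dt>\int_T^\infty h_\mu\,dt, \tag{9}$$

$$\max_t h_r(t)\le\max_t h_\mu(t),\qquad \max_{t_0\ge0}\int_{t_0}^{t_0+T}h_r\,dt\le\max_{t_0\ge0}\int_{t_0}^{t_0+T}h_\mu\,dt. \tag{10}$$

*Proof:* See Appendices A and B. ∎

By (8), the curve of peak value against decay rate that is traced by varying $\kappa_r$ is the lower envelope for all layered fields with $\lambda_\mu<\lambda_\infty$. Uniform enzymes and postsynaptic uptake both lie strictly above it.

By (9), at a given area re-uptake maximizes the fraction of the signal that arrives after the symbol has ended. This fraction corresponds to the ISI metric of [7]. By (10), optimizing the position of the receiver's integration window does not reverse the ordering.

### B. The Best Field

We now admit all clearance fields, including patchy transporters and glial uptake at the side faces.

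**Proposition 2.** *Assume A1–A4 and let $0<\lambda<\kappa_d$. Among all clearance fields with $\lambda_\mu\ge\lambda$, exactly one field $\mu_*$ maximizes $A_\mu$. It is layered, has decay rate $\lambda$, and vanishes near the presynaptic membrane. It consists of at most three sheets and at most one interval on which the degradation rate is constant and equal to $\lambda$.*

*If $\min\{\alpha a,\beta\}\le\pi/4$, then*

$$A_{\mu_*}=\frac{\kappa_a}{\kappa_dD\alpha K}, \tag{11}$$

*where $K$ and $\mu_*$ are as follows.*

*(i) If $\beta\le\alpha a$ and $\Theta\le\pi/2$, then*

$$K=2\tan(\Theta/2),\qquad \mu_*=D\alpha K\,\delta_{\Theta/(2\alpha)}.$$

*(ii) If $\beta\le\pi/4$ and $\Theta>\pi/2$, then, with $x_1=\pi/(4\alpha)$ and $x_2=(\Theta-\pi/4)/\alpha$,*

$$K=2e^{\Theta-\pi/2},\qquad \mu_*=D\alpha\,\delta_{x_1}+\lambda\mathbf 1_{[x_1,x_2]}\,dx+D\alpha\,\delta_{x_2}.$$

*(iii) If $\alpha a<\beta$ and $\alpha a\le\pi/4$, then*

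$$K=\tan(\alpha a)+\tan\beta,\qquad \mu_*=D\alpha K\,\delta_a.$$

*Proof:* See Appendices C and D. ∎

Reversible binding acts like an extra length $\beta/\alpha$ behind the postsynaptic membrane. For $\lambda\le\lambda_\infty$, the optimum is a single sheet at the midpoint of this lengthened cleft, or on the postsynaptic membrane if the midpoint lies beyond it. In case (ii), the sheet has opened into a layer. This transition occurs at $\lambda_\infty$, exactly the rate that re-uptake can no longer reach.

The next result quantifies the loss incurred by re-uptake.

**Corollary 1.** *Assume A1–A4. Every clearance field with $\lambda_\mu\ge\lambda_r$ satisfies*

$$\frac{A_\mu}{A_r}\le\frac12\left(1+\sqrt{1+\frac{\kappa_r^2}{D\lambda_r}}\right). \tag{12}$$

*The bound is attained if $\beta\le\alpha a$ at $\lambda=\lambda_r$.*

*Proof:* Since $\Theta<\pi/2$, case (i) or (iii) applies. Convexity of the tangent gives $K\ge2\tan(\Theta/2)$, with equality in case (i). By (7) and (11), $A_{\mu_*}/A_r=\tan\Theta/K\le(1+\sec\Theta)/2$. Finally, $\tan\Theta=\kappa_r/\sqrt{D\lambda_r}$. ∎

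Hence the area can be improved appreciably only if $\kappa_r^2/(D\lambda_r)$ is not small. As $\kappa_r\to\infty$, the loss is unbounded, because $A_r\to0$ while the optimal area at $\lambda_\infty$ is positive.

## IV. Numerical Results

The values in this section are evaluations of the formulas above. They involve no simulation and are not used in the proofs.

The default parameters of [4] correspond to $D=6.8\times10^{-5}$ µm²/µs, $a=20$ nm, $\kappa_r\approx7.38\times10^{-3}$ µm/µs, $\kappa_a\approx0.145$ µm/µs, and $\kappa_d=700$ µs⁻¹. Then (7) gives $\lambda_r\approx0.203$ µs⁻¹, with $\alpha a\approx1.093$ and $\beta\approx0.011$.

Table I compares four fields tuned to this decay rate, with each area written in the form (11). For uniform degradation, the required rate is $(1+\gamma^2)\lambda_r$, where $\gamma\tanh(\gamma\alpha a)=\tan\beta$.

**Table I. Area of the CIR at equal decay rate**

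| Clearance field | $K$ | Area (ns) | Relative area |
|---|---|---|---|
| Presynaptic re-uptake | $\tan\Theta$ | 28.1 | 1 |
| Postsynaptic sheet | $\tan(\alpha a)+\tan\beta$ | 28.7 | 1.02 |
| Uniform degradation | $\sqrt{1+\gamma^2}\,\sinh(\alpha a\sqrt{1+\gamma^2})$ | 41.6 | 1.48 |
| Optimal sheet at $x\approx10.1$ nm | $2\tan(\Theta/2)$ | 45.3 | 1.61 |

Moving the sink to the middle of the cleft gains 61% in area, and by Proposition 1 it raises the CIR at every instant. In contrast, for the much slower re-uptake used in [5], taken with reflective side faces, the right side of (12) is below $1.0001$. In that regime, no clearance field improves noticeably on the release-averaged area of re-uptake at the same decay rate.

## V. Conclusions

We have determined how far the location of clearance can change the trade-off between strength and decay in the linear synaptic channel with presynaptic release. Presynaptic re-uptake is the worst layered field in the senses of Proposition 1. For the release-averaged area, a layered field is optimal even among three-dimensional ones, and it keeps all clearance away from the transmitter.

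These comparisons give no credit for the recycling of molecules, so (12) can be read as a bound on the signal paid for it. We have not determined the field that maximizes the peak, nor the best three-dimensional field for one fixed release site.

## Appendix

Throughout, the time unit is chosen so that $D=1$. Solutions of $f''=(p+\mu)f$ on $[0,a]$ are continuous, and $f'$ jumps by $\mu(\{x\})f(x)$ at an atom $x$. The values $f'(0-)$ and $f'(a+)$ are taken before and after any such jump at the respective end point.

### A. The CIR of a Layered Field

**Transfer function.** Let $p$ be the Laplace variable and $q=\sqrt p$, and let a bar denote the Laplace transform. By (2),

$$\bar C''=(p+\mu)\bar C,\qquad \bar C'(0-)=-1,\qquad \bar C'(a+)=-p\bar h_\mu,\qquad (p+\kappa_d)\bar h_\mu=\kappa_a\bar C(a).$$

Let $\varphi(x,p)$ solve the same differential equation with $\varphi(0)=1$ and $\varphi'(0-)=0$. The Wronskian $\varphi'\bar C-\varphi\bar C'$ equals $1$. Evaluating it at $a+$ gives

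$$\bar h_\mu=\frac{\kappa_a}{\Delta_\mu},\qquad \Delta_\mu(p)=(p+\kappa_d)\varphi'(a+)+\kappa_ap\,\varphi(a). \tag{13}$$

For all real $x$, define

$$\psi(x,p)=(p+\kappa_d)\cosh(q(a-x))+\kappa_aq\sinh(q(a-x)),\qquad \Delta_0(p)=-\psi'(0,p). \tag{14}$$

Integrating $(\varphi'\psi-\varphi\psi')'=\mu\varphi\psi$ over $[0,a]$ yields

$$\Delta_\mu=\Delta_0+\int\varphi\psi\,d\mu,\qquad \Delta_r=\Delta_0+\kappa_r\psi(0,p). \tag{15}$$

**A positive representation.** We use the classical transformation operator [12] in a form that displays its positivity. Iterating the Volterra equation for $\varphi$ gives, with $x_{n+1}=x$,

$$\varphi(x,p)=\sum_{n\ge0}\ \int_{0\le x_1<\dots<x_n<x}\cosh(qx_1)\prod_{i=1}^n\frac{\sinh(q(x_{i+1}-x_i))}{q}\,\mu(dx_i). \tag{16}$$

We have $\cosh(q\ell)=(e^{q\ell}+e^{-q\ell})/2$ and $\sinh(q\ell)/q=\frac12\int_{-\ell}^\ell e^{q\eta}d\eta$. Both are transforms of symmetric nonnegative measures on $[-\ell,\ell]$. Convolving these measures in (16), we obtain

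$$\varphi(x,p)=\int_{[-x,x]}\cosh(q\eta)\,m_x(d\eta). \tag{17}$$

Here $m_x$ is symmetric, nonnegative, and independent of $p$. Its mass $\varphi(x,0)$ lies between $1$ and $e^{a\mu([0,a])}$. In particular, $\Delta_\mu$ is entire in $p$ and of order at most $1/2$.

Let $\nu$ be the image of $m_x(d\eta)\mu(dx)$ under $(x,\eta)\mapsto x+\eta$. Since $2\cosh(q\eta)\psi(x,p)=\psi(x+\eta,p)+\psi(x-\eta,p)$, equation (15) becomes

$$\Delta_\mu=\Delta_0+k(p)\psi(0,p),\qquad k(p)=\int_{[0,2a]}\Psi_\xi(p)\,\nu(d\xi),\qquad \Psi_\xi(p)=\frac{\psi(\xi,p)}{\psi(0,p)}. \tag{18}$$

Thus a layered field acts like re-uptake with the frequency-dependent coefficient $k(p)$. If $\mu$ is not a multiple of $\delta_0$, then $\nu((0,2a])>0$.

**Shape of the CIR.** If $\Delta_\mu(p)=0$ and $p\ne-\kappa_d$, integration by parts gives

$$\int|\varphi'|^2+\int|\varphi|^2d\mu+p\int|\varphi|^2+\frac{\kappa_ap}{p+\kappa_d}|\varphi(a)|^2=0.$$

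Taking imaginary parts shows that $p$ is real, and the identity then excludes $p\ge0$. The same argument shows that $\Delta_0$ has only real nonpositive zeros. Applied to $\psi$ on $[x,a]$, it shows that $\psi(x,\cdot)$ has only negative zeros for $0\le x<a$. For $x=a$ this is immediate.

The zeros of $\Delta_\mu$ are the negatives of the eigenvalues $\lambda_1\le\lambda_2\le\cdots$ of the one-dimensional version of (4). Lateral variation cannot lower the infimum in (4), so $\lambda_1=\lambda_\mu$. Hadamard's theorem for entire functions of order less than one gives $\sum\lambda_n^{-1}<\infty$ and

$$\bar h_\mu(p)=A_\mu\prod_{n\ge1}(1+p/\lambda_n)^{-1}. \tag{19}$$

The product is infinite, because $\Delta_\mu\ge\Delta_0$ for $p>0$ and $\Delta_0$ grows faster than any polynomial.

Hence $h_\mu/A_\mu$ is the density of an infinite sum of independent exponential variables, as is familiar for diffusion hitting times [13]. Its Fourier transform decays faster than any power, so it is smooth and vanishes at $t=0$. It is log-concave, because convolutions and weak limits preserve log-concavity. Its support is $[0,\infty)$, so it is positive for $t>0$. Omitting the first factor of (19) shows in the same way that $h_\mu'+\lambda_\mu h_\mu$ is positive for $t>0$.

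### B. Proof of Proposition 1

A function $F$ is *completely monotone* (CM) on an interval if $(-1)^nF^{(n)}\ge0$ there for all $n\ge0$. Products, nonnegative mixtures, and pointwise limits of CM functions are CM. By Bernstein's theorem, the CM functions on $(0,\infty)$ are exactly the Laplace transforms of nonnegative measures on $[0,\infty)$ [14].

**Step 1: CM quotients.** Let $F$ and $G$ be entire of order less than one and positive for $p>0$, with all zeros in $(-\infty,0]$. Suppose that in every interval $[-\alpha^2,0]$, $F$ has at most as many zeros as $G$, counted with multiplicity. Then $F/G$ is CM to the right of the largest zero of $G$. Indeed, pair the zeros in order in the two Hadamard products. Each resulting factor is a positive multiple of $1/(p+c)$, or of $(p+c')/(p+c)$ with $c'\ge c$.

To count zeros, put $R=|\kappa_d-\alpha^2+j\kappa_a\alpha|>0$. At $p=-\alpha^2$,

$$\psi(x,p)=R\cos(\Theta-\alpha x),\qquad \Delta_0=-R\alpha\sin\Theta,\qquad \Delta_r=R\sqrt{\kappa_r^2+\alpha^2}\,\cos\Big(\Theta+\arctan\frac{\alpha}{\kappa_r}\Big). \tag{20}$$

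For $0\le x\le a$, all these phases have positive derivatives in $\alpha$. With $N(s)=\lfloor s/\pi+1/2\rfloor$, the numbers of zeros in $[-\alpha^2,0]$ are therefore as follows.

| Function | Number of zeros |
|---|---|
| $\psi(x,p)$, $0\le x\le a$ | $N(\Theta-\alpha x)$ |
| $\Delta_r$ | at least $N(\Theta)$ |
| $\Delta_0$ | $\lfloor\Theta/\pi\rfloor+1$ |
| $\cosh(q\ell)$, $\ell\ge0$ | $N(\alpha\ell)$ |
| $\sinh(q\ell)/q$, $\ell>0$ | $\lfloor\alpha\ell/\pi\rfloor$ |

Using also $N(s)+N(s')\le N(s+s')+1$, we obtain three facts.

- **F1)** For $\xi,\ell\in[0,a]$, the functions $\Psi_\xi$ and $S_\ell(p)=\sinh(q\ell)/(q\,\psi(0,p))$ are CM on $(-\lambda_\infty,\infty)$.
- **F2)** The function $\psi(0,p)/\Delta_r$ is CM on $(0,\infty)$.
- **F3)** The functions $\Delta_0/(p\Delta_r)$ and $\cosh(q\eta)\psi(x,p)/(p\Delta_r)$, for $|\eta|\le x\le a$, are CM on $(0,\infty)$. By (15) and (17), so is $\Delta_\mu/(p\Delta_r)$.

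**Step 2: Divided differences.** Fix $0\le s<\lambda_\infty$ and define

$$L_sF(p)=\frac{F(-s)-F(p)}{p+s}=-\int_0^1F'\big(-s+\vartheta(p+s)\big)\,d\vartheta.$$

If $F$ is CM on $(-\lambda_\infty,\infty)$, the integral shows that $L_sF$ is CM on $(0,\infty)$. By F1, this covers $\Psi_\xi$ for $\xi\le a$.

The measure $\nu$ also reaches beyond the postsynaptic membrane. For $0<\ell\le a$, (14) gives

$$\Psi_{a+\ell}=\Psi_{a-\ell}-2\kappa_apS_\ell,\qquad\text{hence}\qquad L_s\Psi_{a+\ell}=L_s\Psi_{a-\ell}+2\kappa_a\big(S_\ell+sL_sS_\ell\big). \tag{21}$$

Every term on the right of the second identity is CM. Thus $L_s\Psi_\xi$ is CM for all $\xi\in[0,2a]$, and so is $L_sk$. By F2, there is a nonnegative measure $\rho_s$ with

$$\bar\rho_s(p)=L_sk(p)\,\frac{\psi(0,p)}{\Delta_r(p)}. \tag{22}$$

**Step 3: Strictness.** We show that $\rho_s([0,\varepsilon))>0$ for every $\varepsilon>0$. At $\alpha=\sqrt s$ we have $0\le\alpha\xi\le2\Theta<\pi$, so

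$$\Psi_\xi(-s)=\frac{\cos(\Theta-\alpha\xi)}{\cos\Theta}\ge1.$$

Also, $\Psi_\xi(p)\le1$ for $p>0$, because $L_0\Psi_\xi\ge0$. As $p\to\infty$, (14) shows that $q(1-\Psi_\xi(p))$ tends to $\infty$ for $0<\xi<2a$ and to $2\kappa_a$ for $\xi=2a$. Since $\nu((0,2a])>0$, Fatou's lemma gives $k(-s)-k(p)\ge c/q$ for some $c>0$ and all large $p$.

Moreover, $\psi(0,p)/\Delta_r\sim1/q$. Hence $\liminf_{p\to\infty}p^2\bar\rho_s(p)>0$. A measure that vanishes on $[0,\varepsilon)$ has an exponentially small transform, so the claim follows.

**Step 4: Comparison.** Suppose that $\kappa_r=k(-s)$. By (13), (15), (18), and (22),

$$\bar h_\mu-\bar h_r=\bar h_\mu\frac{\Delta_r-\Delta_\mu}{\Delta_r}=(p+s)\bar h_\mu\bar\rho_s,\qquad\text{that is,}\qquad h_\mu-h_r=(h_\mu'+sh_\mu)*\rho_s. \tag{23}$$

Both sides of the last identity are continuous, so it holds for all $t$.

In case (a), take $s=\lambda_\mu=\lambda_r<\lambda_\infty$. Then $\Delta_\mu(-s)=\Delta_r(-s)=0$ and $\psi(0,-s)>0$, so $\kappa_r=k(-s)$. The function $h_\mu'+sh_\mu$ is positive for $t>0$ by Appendix A. Now (23) and Step 3 give (8).

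In case (b), take $s=0$. Equal areas mean $\Delta_\mu(0)=\Delta_r(0)$, so $\kappa_r=k(0)$. Integrating (23) gives

$$\int_0^T(h_\mu-h_r)\,dt=(h_\mu*\rho_0)(T)>0,$$

which is equivalent to (9).

It remains to prove (10). By F3, the function $\Delta_\mu/(p\Delta_r)=1/p-\bar\rho_0$ is the transform of a nonnegative measure. This measure and $\rho_0$ add up to Lebesgue measure, so it has a density $\sigma$ with $0\le\sigma\le1$. By (13), $h_r=h_\mu'*\sigma$. Since $h_\mu$ is unimodal and starts at zero,

$$h_r(t)\le\int_0^\infty\max\{h_\mu',0\}=\max h_\mu.$$

The same argument applies to $h_\mu*\mathbf 1_{[0,T]}$, which is also log-concave and starts at zero. This gives the second inequality in (10). ∎

### C. A Criterion for Global Optimality

We now also choose the length unit so that $\alpha=\lambda=1$, and we put $\tau=\tan\beta$. Condition (5) then says that the form

$$Q_\mu(f,g)=\mathcal E_\mu(f,g)-\int_\Omega fg-\tau\langle fg\rangle_a$$

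is positive semidefinite.

For a layered field $\mu_*$, let $u$ and $v$ solve $f''=\mu_*f$ with

$$u(0)=1,\quad u'(0-)=0,\qquad v(a)=1,\quad v'(a+)=0.$$

Both are Lipschitz and at least $1$. Their Wronskian is

$$K=u'v-uv'=u'(a+)=-v'(0-)>0.$$

By (13), $A_{\mu_*}=\kappa_a/(\kappa_dK)$. We call $\mu_*$ *balanced* if there is a positive function $\chi$ on $[0,a]$ such that

$$\chi''=(\mu_*-1)\chi,\qquad \chi'(0-)=0,\qquad \chi'(a+)=\tau\chi(a), \tag{24}$$

$$P:=uv-\chi^2\ge0\ \text{ on }[0,a],\qquad P=0\ \text{ on }\operatorname{supp}\mu_*. \tag{25}$$

**Lemma 1.** *A balanced field has decay rate $1$ and is the unique maximizer of $A_\mu$ among all clearance fields with $\lambda_\mu\ge1$.*

The proof is a weighted energy estimate in the style of Agmon [15]. Forming the weight from two positive solutions is also the idea behind the optimal Hardy weights of [16].

*Proof:* For a clearance field $\mu$ and a Lipschitz weight $w(x)$, define

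$$B_w(F,G)=\int_\Omega w\,\nabla F\cdot\nabla G+\int_\Omega wFG\,d(\mu-\mu_*).$$

The product rule gives

$$\nabla(\chi F)\cdot\nabla(\chi G)=\chi^2\,\nabla F\cdot\nabla G+\chi'\,\partial_x(\chi FG),$$

$$\nabla(vF)\cdot\nabla(uG)=uv\,\nabla F\cdot\nabla G+KG\,\partial_xF+v'\,\partial_x(uFG).$$

Integrate the last term of each line by parts in $x$, using the equations for $\chi$ and $v$. For smooth $F,G$, and by density for all $F,G\in H^1(\Omega)$, we obtain

$$Q_\mu(\chi F,\chi G)=B_{\chi^2}(F,G), \tag{26}$$

$$\mathcal E_\mu(vF,uG)=B_{uv}(F,G)+K\int_\Omega G\,\partial_xF+K\langle FG\rangle_0. \tag{27}$$

For $\mu=\mu_*$, (26) shows that $Q_{\mu_*}$ is positive semidefinite and vanishes at $\chi$. Hence $\lambda_{\mu_*}=1$.

Now let $\lambda_\mu\ge1$. By (26), $B_{\chi^2}$ is positive semidefinite. By (25), so is $B_P$, because its $\mu_*$-term vanishes. Therefore $B_{uv}=B_{\chi^2}+B_P$ is positive semidefinite.

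Let $U$ be as in (3) and put $F=U/v$. Since $u(0)=1$, (3) and (27) give

$$\langle G\rangle_0=B_{uv}(F,G)+K\int_\Omega G\,\partial_xF+K\langle FG\rangle_0\quad\text{for all }G\in H^1(\Omega). \tag{28}$$

Take $G=F$. Using $2\int_\Omega F\,\partial_xF=\langle F^2\rangle_a-\langle F^2\rangle_0$ and $v(a)=1$, and completing the square, we find

$$\langle U^2\rangle_a+\big\langle(F-1/K)^2\big\rangle_0+\frac2KB_{uv}(F,F)=\frac1{K^2}. \tag{29}$$

Thus $\langle U\rangle_a\le1/K$, which is $A_\mu\le A_{\mu_*}$.

If equality holds, then $F=1/K$ at $x=0$ and $B_{uv}(F,F)=0$. By the Cauchy–Schwarz inequality, $B_{uv}(F,G)=0$ for all $G$. Now (28) gives $\partial_xF=0$, so $F\equiv1/K$. Consequently $\int uvG\,d(\mu-\mu_*)=0$ for all smooth $G$, and $\mu=\mu_*$. ∎

### D. Proof of Proposition 2

By Lemma 1, it suffices to find a balanced field and describe it.

**Step 1: The explicit cases.** For $0\le c\le1$ and $\ell\ge0$,

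$$(\cos\ell+c\sin\ell)^2=1+c\sin2\ell-(1-c^2)\sin^2\ell\le1+2c\ell. \tag{30}$$

In each case of the proposition, the stated field is supported in $[0,a]$. Let $\ell(x)$ be the distance from $x$ to its support. Outside the support, $u$ and $v$ are affine on each side. On the layer in case (ii), $u=e^{x-x_1}$ and $v=e^{x_2-x}$. The jump conditions then give the stated values of $K$ and the following functions.

| Case | $c$ | $uv$ | $\chi$ |
|---|---|---|---|
| (i) | $\tan(\Theta/2)$ | $1+2c\ell$ | $\cos\ell+c\sin\ell$ |
| (ii) | $1$ | $e^{x_2-x_1}(1+2\ell)$ | $e^{(x_2-x_1)/2}(\cos\ell+\sin\ell)$ |
| (iii) | $\tan a$ | $1+(c+\tau)\ell$ | $\cos\ell+c\sin\ell$ |

To the left of the support, $\chi$ is a positive multiple of $\cos x$. To the right, it is a positive multiple of $\cos(\Theta-x)$, and on the layer it is constant. The masses of the sheets equal the jumps of $\chi'/\chi$, where $\chi'/\chi=\tau$ at $a+$. Hence $\chi$ is positive and satisfies (24).

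In all three cases $c\le1$, and in case (iii) $\tau\ge c$. So (30) gives (25), and the three fields are balanced.

**Step 2: Existence for all parameters.** We minimize $K$ over the layered fields that satisfy (5). This set contains $dx+\tau\delta_a$, and it is weak-\* closed. By (16) at $p=0$,

$$K=\int u\,d\mu=\sum_{n\ge1}\int_{[0,a]^n}\prod_{i=1}^{n-1}\max\{x_{i+1}-x_i,0\}\,d\mu^{\otimes n}.$$

The integrands are continuous, and the $n$-th term is at most $a^{n-1}\mu([0,a])^n/n!$. Thus $K$ is weak-\* continuous on bounded sets. Since $K\ge\mu([0,a])$, a minimizer $\mu_*$ exists. It has $\lambda_{\mu_*}=1$, since otherwise a slightly smaller multiple of it would be admissible and have smaller $K$. The lowest eigenvalue of the one-dimensional problem is simple and isolated. Its eigenfunction $\chi$ is positive and satisfies (24).

Consider a perturbation $\mu_*+\varepsilon\zeta$ with a signed measure $\zeta$. Integrating $(u_\varepsilon'v-u_\varepsilon v')'=\varepsilon\zeta u_\varepsilon v$ shows that the derivative of $K$ at $\varepsilon=0$ is $\int uv\,d\zeta$. By first-order perturbation theory for a simple eigenvalue [17], the derivative of the decay rate is a positive multiple of $\int\chi^2d\zeta$.

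Suppose that $uv/\chi^2$ is larger at some point of $\operatorname{supp}\mu_*$ than at some $\xi\in[0,a]$. Let $E$ be a small neighborhood of the first point. Take $\zeta=m\delta_\xi-\mu_*|_E$, with $m$ slightly larger than $\chi(\xi)^{-2}\int_E\chi^2d\mu_*$. For small $\varepsilon>0$, the perturbed measure is nonnegative, has a larger decay rate, and has a smaller $K$. This contradicts minimality.

Hence $uv/\chi^2$ attains its minimum at every point of the support. Scaling $\chi$ so that this minimum is $1$ gives (25), and $\mu_*$ is balanced.

**Step 3: Structure.** Put

$$w_0=\frac{\chi'}{\chi},\qquad w_1=\frac{u'}{u}-w_0,\qquad w_2=w_0-\frac{v'}{v}.$$

The measure $\mu_*$ cancels in the derivatives of $w_1$ and $w_2$. These two functions are therefore Lipschitz, and almost everywhere

$$w_1'=1-w_1^2-2w_0w_1,\qquad w_2'=w_2^2-1-2w_0w_2. \tag{31}$$

The function $\log(uv/\chi^2)$ has the continuous derivative $w_1-w_2$, which equals $-K/v(0)<0$ at $x=0$. So $0$ is not a minimum point, and $0\notin\operatorname{supp}\mu_*$. At every point of $I=\operatorname{supp}\mu_*\cap(0,a)$ we have $w_1=w_2$. There, $P$ and its one-sided derivatives vanish.

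We claim that $I$ has no gaps; an analogous step occurs in [11, Lemma 3]. Suppose that two points of $I$ bound an open interval free of $\mu_*$. Since $P\ge0$ and $P=P'=0$ at both ends, the one-sided values of $P''$ there are nonnegative. Inside the interval, $uv$ is a quadratic polynomial and $\chi''=-\chi$, so $P'''=8\chi\chi'$. As $\chi'$ is strictly decreasing, $P''$ is either strictly monotone, or strictly increasing and then strictly decreasing. Thus $P''>0$ inside the interval, which contradicts $P'=0$ at both ends.

Hence $I$ is empty, a point, or an interval. In the last case, $w_1=w_2$ on $I$, and (31) gives $w_1^2=1$. By continuity $w_1$ is constant, and (31) then gives $w_0=0$. So $\chi$ is constant on $I$, and (24) shows that $\mu_*=dx$ in the interior of $I$. Atoms can occur only at the end points of $I$ and at $a$, so there are at most three.

Restoring the units multiplies volume rates by $\lambda$, sheet coefficients by $D\alpha$, and lengths by $1/\alpha$. This yields Proposition 2. ∎
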